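# The Cost of Learning in ε-Greedy Selection of Auxiliary Objectives: Upper and Lower Bounds for Random Local Search on OneMax+ZeroMax

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Random Local Search in which ε-greedy Q-learning chooses between the target objective OneMax and the obstructive objective ZeroMax. Buzdalov and Buzdalova bounded its running time from below by that of an ideal agent, which knows the right objective in advance. We analyze the learning algorithm itself. We assume a constant learning rate α and discount factor γ in (0,1), a zero initial table, uniform tie-breaking and the all-zeros initial individual of length N. Let $\delta=\varepsilon/2>0$ and $H=2N\ln N+((1-\delta)^{-N}-1)/\delta$. For $\varepsilon=o(N^{-1/2})$ the expected running time is $(1+o(1))H$. It is polynomial if and only if $\varepsilon=O(\log N/N)$, which answers a question of these authors. For ε bounded away from 1, it exceeds H by a factor between $(1-o(1))\exp(c\delta^{m'}N)$ and $(1+o(1))\exp(C\delta^{m}N)$, where m and m′ are explicit and of order $1/\alpha$ for fixed γ. If $\alpha\gamma+\alpha^3\gamma^2>1$, then $m=m'=2$. In particular, for every constant $\varepsilon\in(0,1)$, Q-learning is exponentially slower than the ideal agent.**

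## I. Introduction

This paper concerns the EA+RL method, in which reinforcement learning (RL) decides which objective an evolutionary algorithm (EA) uses in each iteration. We first recall the method and what is known about it under random exploration. The remaining sections bound its running time from both sides on a benchmark problem and discuss the consequences.

### A. Auxiliary Objectives and the EA+RL Method

A search heuristic can profit from objectives other than the one it has to optimize. They may be optimized simultaneously [2] or used in turn as helpers [3]. In EA+RL, proposed by Buzdalova and Buzdalov [4], an agent picks one objective per iteration and is rewarded with the change of the target objective.

A basic requirement is that the agent should cope with a harmful objective. The standard test is OneMax with the auxiliary objective ZeroMax. With greedy Q-learning, Random Local Search (RLS) passes this test in $\Theta(N\log N)$ iterations [5]. Greedy agents have also been analyzed with the (1+1) EA [6], on Jump functions [7], [8], and with preservation of the best individual [9]. A reinforcement learning hyper-heuristic that selects mutation operators is analyzed in [10].

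### B. Motivation and Comparison with Earlier Results

Buzdalov and Buzdalova [1] considered ε-greedy exploration. They replaced the learner by an *ideal agent*, which selects ZeroMax only with the unavoidable probability $\delta=\varepsilon/2$. They showed that this agent needs exponential time for constant δ and that no ε-greedy agent is faster. They asked whether the ε-greedy algorithm becomes polynomial when ε decreases with N.

Their Theorem 1 needs a correction. It states the bound $\Omega((1+\frac1{1-\delta})^N)$, but the argument yields the power $\delta N/2-O(1)$ rather than N. With one zero-bit left, the ideal agent needs exactly $((1-\delta)^{-N}-1)/\delta$ iterations in expectation (Section III-A). So the qualitative conclusion stands, and the correct base is $1/(1-\delta)$.

The ideal agent is well understood under another name. Up to idle iterations, it is the Metropolis algorithm on OneMax with acceptance probability $\delta/(1-\delta)$. Jansen and Wegener [11] determined when that algorithm is polynomial. Doerr, El Ghazi El Houssaini, Rajabi and Witt [12] found its running time up to a factor $1+o(1)$ for $\delta=o(N^{-1/2})$.

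For Q-learning these results give only lower bounds. Exploration can make the estimated value of ZeroMax positive, after which the greedy choice itself may be wrong. We know of no earlier polynomial upper bound for this algorithm with $\varepsilon>0$, and of no lower bound beyond that of the ideal agent. Theorem 1 provides both. It gives the precise running time for $\varepsilon=o(N^{-1/2})$, and an exponential base strictly larger than $1/(1-\delta)$ for constant $\varepsilon\in(0,1)$.

Several tools have earlier sources. The recurrence for the ideal agent is from [1] and also appears in [12]. Lemma 3 is an additive drift argument [13] in the form of a performance difference identity [14]. The trial of ZeroMax in each new state already occurs in the greedy analysis [5]. Bounding a number of steps through the sum of the Q-values is an idea of Koenig and Simmons [15], and Lemma 5 uses a weighted version of it.

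## II. Benchmark Problem and Algorithm

### A. The Objectives

Individuals are bit strings of length N. The target objective $f_1$ (OneMax) counts one-bits, and the obstructive objective $f_0$ (ZeroMax) counts zero-bits. The *level* of an individual is its number k of zero-bits, and we write $x_k=k/N$. Levels serve as the states of the agent, which only relabels the states of [1].

### B. RLS Controlled by Q-learning

Let $a_k$ and $b_k$ be the Q-values of $f_1$ and $f_0$ at level k, and let $V_k=\max(a_k,b_k)$.

**Algorithm 1** RLS with ε-greedy Q-learning

Set all Q-values to zero and take an individual at level $k_0\ge1$. While the current level k is positive, perform the following *step*.

1. With probability ε the step is *exploratory*, and an objective is selected uniformly at random. Otherwise the step is *greedy*, and the objective with the larger Q-value at level k is selected. Ties are broken uniformly at random.
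2. Flip a uniformly random bit, and keep the result if the selected objective does not decrease. Let $k'$ be the resulting level.
3. Compute the *sample* $y=(k-k')+\gamma V_{k'}$. Replace the Q-value q of the selected objective at level k by $(1-\alpha)q+\alpha y$.

The algorithm of [1] has $k_0=N$. Its pseudocode leaves ties unspecified, and we resolve them as in [8], [9].

Throughout, $\alpha,\gamma\in(0,1)$ are constants, $\varepsilon=\varepsilon(N)\in(0,1]$ and $\delta=\varepsilon/2$. The letters c and C denote positive constants that depend only on α and γ, unless stated otherwise. Their values may change from line to line. All $o(1)$ terms refer to $N\to\infty$ and are uniform in ε.

There are four kinds of steps at level k.

| Step | Objective | Flipped bit | New level | Updated entry | Sample |
|---|---|---|---|---|---|
| advance | $f_1$ | zero | $k-1$ | $a_k$ | $1+\gamma V_{k-1}$ |
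| 1-stay | $f_1$ | one | $k$ | $a_k$ | $\gamma V_k$ |
| retreat | $f_0$ | one | $k+1$ | $b_k$ | $-1+\gamma V_{k+1}$ |
| 0-stay | $f_0$ | zero | $k$ | $b_k$ | $\gamma V_k$ |

Advances and retreats are called *moves*. Put $B=1/(1-\gamma)$ and $\rho=1-\alpha(1-\gamma)$, so that $\gamma<\rho<1$. The update rule gives three facts that we use without further comment.

- At all times $0\le a_k\le B$ and $-1\le b_k\le B$.
- An advance from level k leaves $a_k\ge\alpha$.
- A stay sets the updated entry to at most $\rho V_k$, with equality if that entry was maximal. So the new value of $V_k$ lies between ρ times the old value and the old value.

**Definition 1.** *An **error** is a greedy step that selects $f_0$.*

Let T be the expected number of steps. It is finite, since every step is an advance with probability at least $\delta/N$. Let $U_k$, $D_k$ and $X_k$ count the advances, retreats and exploratory steps at level k. Let $u_k$, $d_k$, $t_k$ and $g_k$ be the expected numbers of advances, retreats, steps and errors there. All these counts are zero for $k=N+1$. Then

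$$T=\sum_k t_k,\qquad E[X_k]=\varepsilon t_k,\qquad U_1=1,\qquad D_k\le U_{k+1}\le D_k+1. \tag{1}$$

The expected number of selections of $f_0$ at level k is $\delta t_k+g_k$. The flipped bit is independent of the selection, so

$$u_k=x_k\big((1-\delta)t_k-g_k\big),\qquad d_k=(1-x_k)(\delta t_k+g_k). \tag{2}$$

## III. Analysis of RLS with ε-Greedy Q-Learning

Define

$$H(p)=2N\ln N+\frac{(1-p)^{-N}-1}{p},\qquad m=1+\left\lceil\frac{(1-\gamma)^2}{6\alpha}\right\rceil,$$

$$m'=\begin{cases}2,&\text{if }\alpha\gamma+\alpha^3\gamma^2>1,\\ 1+4\lceil\alpha^{-1}\ln(4/\gamma)\rceil,&\text{otherwise.}\end{cases}$$

We always have $m\ge2$. If $\alpha\gamma+\alpha^3\gamma^2>1$, then $\alpha>1/2$ and hence $m=m'=2$.

**Theorem 1.** *For Algorithm 1 with $k_0=N$ the following statements hold.*

*(a) $T\ge(1-o(1))\,H(\delta)$.*

*(b) If $\varepsilon\le\varepsilon_1$ for a constant $\varepsilon_1<1$, then $T\ge(1-o(1))\,H(\delta)\exp(c\,\delta^{m'}N)$, where c also depends on $\varepsilon_1$.*

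*(c) $T\le(1+o(1))\,H(\delta)\exp(C\delta^{m}N)$.*

*Part (c) holds for every $k_0\ge1$. So does part (b) when $\delta\ge N^{-2/3}$.*

The proof is organized as follows. Section III-A expresses T through the numbers of errors and proves (a). Section III-B shows that errors keep recurring, which gives (b). Sections III-C and III-D bound the number of errors, first in total and then at each level. Section III-E combines these bounds into (c).

### A. Comparison with the Ideal Agent

Fix $p\in(0,1)$ and put $\mu=p/(1-p)$. Let $Z_{N+1}=0$ and

$$Z_k=\frac N{1-p}\int_0^1 z^{k-1}\big(1+\mu(1-z)\big)^{N-k}\,dz,\qquad 1\le k\le N.$$

Integration by parts gives

$$(1-p)x_kZ_k=1+p(1-x_k)Z_{k+1}. \tag{3}$$

This is the recurrence of [1] for the expected time from level k to level $k-1$ when $f_0$ is always selected with probability p. The integral shows that $Z_k\ge Z_{k+1}$, that $Z_k\ge N/k$, and that

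$$Z_1=\frac{(1-p)^{-N}-1}{p}=\sum_{i=1}^N(1-p)^{-i}=\frac1p\sum_{i=1}^N\binom Ni\mu^i. \tag{4}$$

**Lemma 2.** *Uniformly in $p\le1/2$, we have $pN\ln N=o(H(p))$ and $Z_1+2\sum_{k\ge2}Z_k\le(1+o(1))H(p)$.*

*Proof:* The first claim is clear for $p\le N^{-1/2}$. For larger p it follows from $H(p)\ge e^{pN}$.

In the integral, use
$$(1+\mu(1-z))^{N-k}\le1+\sum_{j\ge1}\binom{N-1}j\mu^j(1-z)^j.$$
For the terms with $j\ge1$, use also $\sum_{k\ge2}z^{k-1}\le z/(1-z)$. This gives $\sum_{k\ge2}Z_k\le N\ln N/(1-p)+\Xi$, where

$$\Xi=\frac N{1-p}\sum_{j\ge1}\binom{N-1}j\frac{\mu^j}{j(j+1)}=\frac1p\sum_{i=2}^N\binom Ni\frac{\mu^i}{i-1}.$$

It remains to show that $\Xi=o(H(p))$. If $pN\le\sqrt{\ln\ln N}$, then $\Xi\le Z_1\le Ne^{2pN}=o(N\ln N)$. Otherwise let $K\sim\mathrm{Bin}(N,p)$. By (4),

$$\frac{\Xi}{Z_1}\le E\Big[\frac3{K+1}\,\Big|\,K\ge1\Big]\le E\Big[\frac3{K+1}\Big]\le\frac3{pN}=o(1).\qquad\blacksquare$$

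Define the *penalty* $P_k=x_kZ_k+(1-x_k)Z_{k+1}$. By (3) and direct summation,

$$x_kZ_k=1+pP_k,\qquad \sum_{k=1}^NP_k=\frac{Z_1}N+\Big(1+\frac1N\Big)\sum_{k\ge2}Z_k. \tag{5}$$

**Lemma 3.** *For every $p\in(0,1)$,*

$$T=\sum_{k\le k_0}Z_k+\sum_{k=1}^N\big(g_k-(p-\delta)t_k\big)P_k.$$

*Proof:* Give level k the potential $\sum_{j\le k}Z_j$. A selection of $f_1$ at level k decreases the potential by $x_kZ_k=1+pP_k$ in expectation. For a selection of $f_0$, the expected decrease is $-(1-x_k)Z_{k+1}=1+pP_k-P_k$. The potential is bounded and T is finite, so summing over the run gives

$$\sum_{k\le k_0}Z_k=\sum_k\big(t_k(1+pP_k)-(\delta t_k+g_k)P_k\big).\qquad\blacksquare$$

*Proof of Theorem 1(a):* When level k is first reached, $a_k=b_k=0$, and stays preserve this. Until the level is left, each step is therefore a move with probability $1/2$ and an error with probability $(1-\varepsilon)/2$. Hence $g_k\ge1-\varepsilon$. Lemma 3 with $p=\delta$, together with (5), gives

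$$T\ge Z_1+(2-\varepsilon)\sum_{k=2}^N\frac Nk\ge H(\delta)-\varepsilon N\ln N-2N.$$

By Lemma 2, this is $(1-o(1))H(\delta)$. ∎

### B. A Lower Bound Beyond the Ideal Agent

In this subsection $\varepsilon\le\varepsilon_1<1$, and constants may depend on $\varepsilon_1$. Let $I=\{k:\delta/4\le x_k\le\delta/2\}$.

**Lemma 4.** *If $k-1,k,k+1\in I$, then $g_{k-1}+g_k+g_{k+1}\ge c\,\delta^{m'-1}u_k$.*

*Proof:* From a moment at which the algorithm is at level k, run an ideal copy alongside it. The copy uses the same random choices but selects $f_1$ in every greedy step. The two runs coincide until the first error.

At a level in I, a step of the copy is

- an advance with probability at least $\delta/8$,
- a retreat with probability at least $3\delta/4$,
- a 0-stay with probability at least $\delta^2/4$,
- a greedy 1-stay with probability at least $3(1-\varepsilon_1)/4$,
- anything other than a 1-stay with probability at most $2\delta$.

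We describe a pattern of steps within the levels $k-1,k,k+1$ that starts and ends at level k. The copy follows it with probability at least $c\delta^{m'-1}$. If the algorithm follows it, then afterwards $b_k\ge\zeta$ for a constant $\zeta>0$, whatever the table was before.

*Case 1: $\alpha\gamma+\alpha^3\gamma^2\le1$.* Let $\ell=\lceil\alpha^{-1}\ln(4/\gamma)\rceil$, so that $(1-\alpha)^\ell\le\gamma/4$. The pattern consists of ℓ pairs (advance, retreat) followed by ℓ 0-stays. Its probability is at least $c\delta^{4\ell}$. After the pairs, $a_k\ge1-(1-\alpha)^\ell\ge3/4$. Each 0-stay then has a sample of at least $3\gamma/4$. So finally $b_k\ge-\gamma/4+9\gamma/16=:\zeta$.

*Case 2: $\alpha\gamma+\alpha^3\gamma^2>1$.* Let $\zeta=(\alpha\gamma+\alpha^3\gamma^2-1)/2$, and fix $j\ge1$ with $(1-\alpha)^j\le\zeta$. Writing $\mathsf A$ for an advance and $\mathsf R$ for a retreat, the pattern is

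$$(\mathsf{RA})^j\;\mathsf A\;\mathsf R\;\hat{\mathsf R}\;\mathsf A\;\mathsf R\;\mathsf A .$$

Each move may be preceded by any number of 1-stays, except for the retreat $\hat{\mathsf R}$, which must come immediately. This retreat has probability at least $3\delta/4$. Every other move has conditional probability at least $1/16$. So the pattern has probability at least $c\delta$.

Every retreat from level k after the first one finds $a_{k+1}\ge\alpha$, so its sample is at least $\alpha\gamma-1$. There are j such retreats up to and including $\hat{\mathsf R}$. After them, $b_k\ge\alpha\gamma-1-\zeta$. Since $\hat{\mathsf R}$ comes immediately, it leaves $a_k\ge\alpha$. The next advance therefore gives $a_{k+1}\ge\alpha(1+\alpha\gamma)$, and the last retreat gives

$$b_k\ge(1-\alpha)(\alpha\gamma-1-\zeta)+\alpha(\alpha\gamma+\alpha^2\gamma^2-1)\ge\zeta.$$

In both cases, append n greedy 1-stays to the pattern, where n is a constant with $\rho^{n-1}B<\zeta$. The algorithm cannot follow the extended pattern, because each of these stays requires $a_k\ge b_k\ge\zeta$ and multiplies $a_k$ by ρ. So whenever the copy follows the extended pattern, the algorithm makes an error during it, at one of the three levels.

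For $i\ge1$, start such a trial at the first moment when the algorithm is at level k and has made exactly $i-1$ advances from it. This moment exists if and only if $U_k\ge i$, so the expected number of trials is $u_k$. Each trial produces an error with conditional probability at least $c\delta^{m'-1}$. The pattern contains a bounded number of advances, so each error is counted by a bounded number of trials. ∎

*Proof of Theorem 1(b):* If $\delta<N^{-2/3}$, then $\delta^{m'}N=o(1)$ and part (a) applies. So let $\delta\ge N^{-2/3}$, and let $k_0$ be arbitrary. Put $\mu=\delta/(1-\delta)$ and $\kappa_k=\mu(1-x_k)/x_k$. Eliminating $t_k$ from (2) gives

$$u_{k+1}\ge d_k=\kappa_ku_k+\frac{1-x_k}{1-\delta}\,g_k. \tag{6}$$

Let $u_k^*=\prod_{j<k}\kappa_j=\binom{N-1}{k-1}\mu^{k-1}$. By (6), the ratio $u_k/u_k^*$ is nondecreasing in k, and it equals 1 for $k=1$.

On I we have $2\le\kappa_k\le8$ and $1-x_k\ge1-\delta$. For three consecutive levels in I, (6) gives $u_k\ge u_{k-1}$, and with Lemma 4 it gives

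$$u_{k+2}\ge\kappa_{k+1}\kappa_k\kappa_{k-1}u_{k-1}+g_{k-1}+g_k+g_{k+1}\ge(1+c\delta^{m'-1})\,\kappa_{k+1}\kappa_k\kappa_{k-1}u_{k-1}.$$

For large N, the set I contains at least $\delta N/13$ disjoint triples of consecutive levels. Hence $u_k\ge\exp(c\delta^{m'}N)\,u_k^*$ for all $k>\delta N/2$. By (2), $t_k\ge u_k/((1-\delta)x_k)$. With $K\sim\mathrm{Bin}(N,\delta)$ we obtain

$$T\ge\frac{e^{c\delta^{m'}N}}\delta\sum_{k>\delta N/2}\binom Nk\mu^k=e^{c\delta^{m'}N}\,\frac{(1-\delta)^{-N}}{\delta}\,\Pr[K>\delta N/2].$$

By Chebyshev's inequality, the probability is at least $1-4/(\delta N)=1-o(1)$. In this range of δ we also have $(1-\delta)^{-N}/\delta=(1+o(1))H(\delta)$. ∎

### C. The Total Number of Errors

For an upper bound we must exclude long cascades in which errors cause further errors. The next lemma does so for every individual run.

**Lemma 5.** *There is a constant $\theta\in(0,1)$ such that, in every terminating run and for every level j,*

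$$U_j+D_j\le C(1+Y_j),\qquad\text{where }Y_j=\sum_k\theta^{|k-j|}X_k.$$

*Proof:* Let $\gamma'=\gamma/\rho<1$. Choose $\theta\in(\gamma',1)$ so close to 1 that $\alpha(1-\gamma'/\theta)>1-\theta$. Put

$$w_k=\theta^{|k-j|},\qquad \Phi=\frac1\alpha\sum_{k=1}^Nw_k(a_k+b_k).$$

Initially $\Phi=0$. Since $\sum_kw_k\le C$, we always have $\Phi\ge-C$.

Number the steps $s=0,\dots,\tau-1$. Let $k_s$ be the level and $W_s$ the value of $V_{k_s}$ just before step s, with $k_\tau=0$ and $W_\tau=0$. The V-value in the sample of step s equals $W_{s+1}$ for a move, and is at most $W_{s+1}/\rho$ for a stay. So the sample is at most $k_s-k_{s+1}+\gamma'W_{s+1}$. The old value of the updated entry is $W_s$ in a greedy step, and at least $W_s-(B+1)$ in an exploratory one. Summing the changes of Φ and using $w_{k_s}\le w_{k_{s+1}}/\theta$, we get

$$-C\le\sum_kw_k(U_k-D_k)-\Big(1-\frac{\gamma'}\theta\Big)\sum_sw_{k_s}W_s+(B+1)Y_j. \tag{7}$$

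Let $R_k=\max(U_k-1,0)$. By (1), $R_1=0$ and $D_{k-1}\ge R_k$ for $k\ge2$. As $w_{k-1}\ge\theta w_k$, the first sum in (7) is at most $C+(1-\theta)\sum_kw_kR_k$.

After each advance from level k except the last one, the algorithm returns to level k and finds $a_k\ge\alpha$. So the second sum in (7) is at least $\alpha\sum_kw_kR_k$.

By the choice of θ, it follows that $\sum_kw_kR_k\le C(1+Y_j)$. Finally, $U_j+D_j\le2+R_j+R_{j+1}$ by (1). ∎

**Lemma 6.** *The expected total number of errors $G=\sum_kg_k$ satisfies $G\le C(N+\sqrt\varepsilon\,T)$.*

*Proof:* By (1) and Lemma 5,

$$\sum_kE[Y_k]\le C\varepsilon T,\qquad\sum_k(u_k+d_k)\le C(N+\varepsilon T). \tag{8}$$

If $x_k\le1/2$, then $g_k\le2d_k$ by (2). Now let $x_k>1/2$. Let F be the number of selections of $f_1$ at level k, so that $E[F]\le2u_k$. At a tie both objectives are equally likely, so the expected number of errors with $a_k=b_k$ is at most $E[F]$. It remains to count the *strict* errors, those with $b_k>a_k$.

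Before the first advance from level k, we have $V_{k+i}\le i$ for all $0\le i\le N-k$. Indeed, while these inequalities hold, every sample at level $k+i$ is at most i, except that of an advance from level k. So there is no strict error at level k before the first advance from it.

After that advance, let J be the number of 1-stays at level k since the latest advance from it. Then $a_k\ge\alpha(1-\alpha)^J$ and $J\le F$. Put $n=\lceil\varepsilon^{-1/2}\rceil$.

*Strict errors with $J\ge n$.* After an advance from level k, the counter J reaches n before the next such advance with probability at most $2^{-n}$. Each further step at level k is an advance with probability at least $\delta/2$. The expected number of these errors is therefore at most $2^{1-n}u_k/\delta\le Cu_k$.

*Strict errors with $J<n$.* Call a maximal block of consecutive steps at level k a *visit*. Suppose that a strict error occurs with $b_k=v$ and does not end the visit. It is then a 0-stay, and for the rest of the visit $V_k\le v$ and $b_k\le\rho v$. Each error under consideration requires $\alpha(1-\alpha)^{\min(n,F)}<b_k\le B$. Hence a visit contains at most $C(1+\min(n,F))$ of them. There are $U_k+D_k\le C(1+Y_k)$ visits, which gives at most $C(1+F+nY_k)$ errors.

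Altogether $g_k\le C(1+u_k+d_k+nE[Y_k])$ for every k. Summing over k and using (8) proves the lemma. ∎

### D. The Number of Errors at One Level

Near the optimum the penalties $P_k$ can be exponentially large, so Lemma 6 is not sufficient there. Put $\nu=m-1\ge1$.

**Lemma 7.** *For $1\le k\le N$,*

$$g_k\le1+C(x_k+\delta)+C(x_k+\delta)^\nu(\delta t_k+g_k)+Cx_{k+1}g_{k+1}.$$

The idea is that a long wait at a level erases the positive Q-values stored there. Let $\eta=(1-\gamma)/3$, and fix a constant L with $\rho^{L-1}B\le\eta$.

**Definition 2.** *Consider the sequence of all steps made at one level. A step is **settled** if it has L immediate predecessors in this sequence and all of them are greedy 1-stays. It is **tainted** if one of its (at most) $L+1$ immediate predecessors is an error. It is **early** if it is neither settled nor tainted.*

These properties are determined before the step is made. A greedy 1-stay at level k requires $b_k\le a_k$ and multiplies $a_k$ by ρ. Hence $V_k\le\eta$ just before a settled step at level k.

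**Definition 3.** *Fix $k<N$, and cut the run after every selection of $f_0$ at level k. The pieces are called **rounds**, and all but the last are **complete**. A round is **irregular** if*

1. *it contains an early advance from level $k+1$, or*
2. *it ends with a 0-stay at level k, or*
3. *it ends with an exploratory selection of $f_0$ at level k that is not settled.*

*A round is **tainted** if it contains a tainted advance from level $k+1$. It is **clean** if it is complete and neither irregular nor tainted.*

A retreat from level k ends the round, so a round contains at most one advance from level $k+1$.

*Proof of Lemma 7:* For $k=N$ the claim is trivial with $C\ge1$, so let $k<N$.

*Step 1: given the history up to its start, a round is irregular with probability at most $q=C(x_k+\delta)$.*

For condition 1, consider the steps of the round at level $k+1$. In each of them, the probability of selecting $f_1$ is at least half the probability of not making an error. At most one of these steps is an advance, namely the last. So the expected number of non-errors among them is at most $2/x_{k+1}$. Consequently, the expected number of exploratory steps whose predecessor among these steps is a non-error is at most $2\varepsilon/x_{k+1}$.

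Take an early step that is not among the first $L+1$ of these steps. Its $L+1$ immediate predecessors include no error and no advance. Since it is not settled, one of the last L of them is an exploratory step of the kind just counted. The expected number of early steps is thus at most $L+1+2L\varepsilon/x_{k+1}$. Each is an advance with probability at most $x_{k+1}\le2x_k$. So condition 1 has probability at most $2(L+1)x_k+2L\varepsilon$.

Condition 2 has probability at most $x_k$.

For condition 3, note that the round has at most $1/\delta$ steps at level k in expectation. Each is an advance or exploratory with probability at most $x_k+\varepsilon$. A step that is not settled is either among the first L of them, or has an advance or an exploratory step among its L immediate predecessors. So at most $L+L(x_k+\varepsilon)/\delta$ of them are not settled, in expectation. Each is an exploratory selection of $f_0$ with probability δ. So condition 3 has probability at most $L(\delta+x_k+\varepsilon)$.

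*Step 2: the effect of clean rounds.* For a complete round i, let $y_i$ be the sample of its last step. Let $\beta_i$ and $v_i$ be the values of $b_k$ and $V_k$ after that step, and put $\beta_0=v_0=0$. Only the last step of a round changes $b_k$, so

$$\beta_i=(1-\alpha)\beta_{i-1}+\alpha y_i. \tag{9}$$

Call round i *good* if it is clean and either $i=1$ or round $i-1$ is clean. We claim that in a good round

$$y_i\le-1+\gamma\eta+\gamma\alpha(1+\gamma v_{i-1}),\qquad v_i\le\max(\eta,\beta_{i-1},\beta_i). \tag{10}$$

The round ends with a retreat. If $i=1$ and $k_0\le k$, this retreat finds $V_{k+1}=0$. Otherwise the round starts at a level greater than k, so it contains an advance from level $k+1$. This advance is settled and finds $V_k=v_{i-1}$. It leaves $V_{k+1}\le\eta+\alpha(1+\gamma v_{i-1})$, and this value persists until the round ends. This proves the first inequality.

The final retreat is either greedy, in which case $a_k\le\beta_{i-1}$, or settled, in which case $a_k\le\eta$. This proves the second inequality.

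Since $1-\gamma=3\eta$ and $1+\gamma B=B$, (10) implies that in a good round

$$y_i\le v_{i-1}-2\eta,\qquad\text{and}\qquad y_i\le-2\eta\ \text{ if }\alpha\le1-\gamma. \tag{11}$$

*Step 3: there is a constant M such that, for a complete round i, we have $\beta_i<0$ in both of the following cases:*

- *(i) the rounds $1,\dots,i$ are clean;*
- *(ii) $i>M$, and fewer than ν of the rounds $i-M,\dots,i$ are not clean.*

In case (i), induction with (9)–(11) gives $\beta_j<0$ and $v_j\le\eta$ for $1\le j\le i$.

In case (ii), suppose first that $\nu=1$. Then the last M rounds are good. Let $\bar v_j=\max(\eta,v_j)\le B$. In a good round j, (9)–(11) give $\beta_j\le\bar v_{j-1}-2\alpha\eta$ and $\bar v_j\le\bar v_{j-1}$. For two consecutive good rounds,

$$\bar v_{j+1}\le\max(\eta,\beta_j,\beta_{j+1})\le\max(\eta,\ \bar v_{j-1}-2\alpha\eta).$$

So $\bar v_j=\eta$ after a constant number of good rounds. From then on $y_j\le-\eta$, and after another constant number of rounds $\beta_j$ becomes and stays negative.

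Now suppose that $\nu\ge2$. The definition of m gives $(\nu-1)\alpha<(1-\gamma)^2/6$, and in particular $\alpha\le1-\gamma$. At most $2(\nu-1)$ of the last M rounds are not good. Their samples are at most B, and the other samples are at most $-2\eta$. Unrolling (9) and using $B+2\eta\le2B$ gives

$$\beta_i\le-2\eta+2B\big((1-\alpha)^M+2(\nu-1)\alpha\big).$$

Since $4B(\nu-1)\alpha<2\eta$, this is negative for a sufficiently large constant M.

*Step 4: counting.* Every error at level k ends a round, and round 1 accounts for at most one error. An error ending round $i+1$, with $i\ge1$, requires $\beta_i\ge a_k\ge0$. By Step 3, one of the following then holds.

- One of the rounds $\max(1,i-M),\dots,i$ is tainted. The expected number of tainted steps at level $k+1$ is at most $(L+1)g_{k+1}$, and each is an advance with probability at most $x_{k+1}$. This case contributes at most $(M+1)(L+1)x_{k+1}g_{k+1}$ errors in expectation.
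- We have $i\le M$, and one of the first M rounds is irregular. By Step 1, this case contributes at most $M^2q$.
- We have $i>M$, and at least ν of the rounds $i-M,\dots,i$ are irregular. Given that round $i-M$ starts, Step 1 and successive conditioning bound the probability of this by $\binom{M+1}\nu q^\nu$. The expected number of rounds is $1+\delta t_k+g_k$, so this case contributes at most $Cq^\nu(1+\delta t_k+g_k)$.

Adding these contributions and using $q^\nu\le Cq$ proves the lemma. ∎

### E. The Upper Bound

We compare the algorithm with an ideal agent that explores slightly more. Its additional exploration pays for the recurring errors.

*Proof of Theorem 1(c):* Let $\delta_0\le1/4$ be a sufficiently small constant.

If $\delta>\delta_0$, apply Lemma 3 with $p=1-\delta$. Since $g_k\le(1-\varepsilon)t_k=(p-\delta)t_k$, we get $T\le NZ_1\le N^2\delta_0^{-N}\le\exp(C\delta^mN)$.

Now let $\delta\le\delta_0$, and consider any $p\in[\delta,2\delta]$. The constants below do not depend on p. We need three estimates:

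$$x_kP_k\le1+2\delta P_k,\qquad(x_k+\delta)^\nu P_k\le C(1+\delta^\nu P_k),\qquad x_{k+1}P_k\le4+4\delta P_{k+1}\quad(k<N). \tag{12}$$

The first follows from $P_k\le Z_k$ and (5). The second is clear for $x_k<4\delta$. For $x_k\ge4\delta$ it holds because the first estimate then gives $x_kP_k\le2$. For the third, (5) gives $(1-p)P_k=1+(1-x_k)Z_{k+1}$, and so

$$x_{k+1}P_k\le2(1+x_{k+1}Z_{k+1})=4+2pP_{k+1}.$$

Put $S=\sum_kg_kP_k$, $\Gamma=\sum_kP_k$ and $\Lambda=\sum_kt_kP_k$. Multiply the inequality of Lemma 7 by $P_k$, sum over k, and apply (12). This gives

$$S\le\Gamma+C(N+\delta\Gamma)+C(\delta T+G)+C\delta^\nu(\delta\Lambda+S)+C(G+\delta S).$$

Since $\nu\ge1$, the terms containing S on the right add up to at most $C\delta S$. For small $\delta_0$ they can be moved to the left. Together with Lemma 6, this yields a constant $C_1$, independent of p, such that

$$S\le(1+C\delta)\Gamma+C_1\delta^m\Lambda+C(N+\sqrt\varepsilon\,T). \tag{13}$$

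Choose $p=\delta+C_1\delta^m$. This is at most $2\delta$ when $\delta_0\le1/C_1$. In Lemma 3, the term $-(p-\delta)\Lambda$ now cancels the middle term of (13), so

$$T\le\sum_{k=1}^NZ_k+(1+C\delta)\Gamma+CN+C\sqrt\varepsilon\,T.$$

For small $\delta_0$, the last term can be moved to the left as well. By (5) and Lemma 2,

$$T\le(1+C\sqrt\delta)(1+o(1))H(p).$$

We have $(1-\delta)/(1-p)\le e^{2(p-\delta)}$, so (4) gives $H(p)\le H(\delta)\exp(2C_1\delta^mN)$. The factor $1+C\sqrt\delta$ is $1+o(1)$ if $\delta^mN\le1$, and it is at most $\exp(C\delta^mN)$ otherwise. ∎

## IV. Discussion

### A. How Much Exploration Is Affordable?

Theorem 1 locates the thresholds for both polynomial and $O(N\log N)$ running time.

**Corollary 8.** *Let $k_0=N$.*

1. *If $\varepsilon=o(N^{-1/m})$, and in particular if $\varepsilon=o(N^{-1/2})$, then $T=(1+o(1))H(\delta)$.*
2. *T is polynomial in N if and only if $\varepsilon=O(\log N/N)$. If $\delta=\lambda\ln N/N$ for a constant $\lambda>0$, then $T=(1+o(1))N^{1+\lambda}/(\lambda\ln N)$.*
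3. *$T=O(N\log N)$ if and only if $\delta N\le\ln\ln N+\ln\ln\ln N+O(1)$. If $\delta N=\ln\ln N+\ln\ln\ln N+\xi$ for a constant ξ, then $T=(2+e^\xi+o(1))N\ln N$.*

*Proof:* The first statement combines parts (a) and (c) of Theorem 1. The two formulas follow by substitution into $H(\delta)$. The equivalences follow from these formulas, the first statement, part (a), and the fact that H is increasing by (4). ∎

### B. What Does the Learning Rate Change?

The ideal agent does not depend on α, but the learner depends on it strongly. Fix γ with $\gamma+\gamma^2>1$, and let $\varepsilon=N^{-2/5}$.

- If $\alpha<(1-\gamma)^2/6$, then $m\ge3$ and $T=(1+o(1))H(\delta)$.
- If α is sufficiently close to 1, then $m=m'=2$ and $T=H(\delta)\exp(\Theta(N^{1/5}))$.

So changing one constant learning rate to another can change the running time by a superpolynomial factor.

Two questions remain open. When $\alpha\gamma+\alpha^3\gamma^2\le1$, our exponents m and m′ agree only up to a factor depending on γ. For constant $\varepsilon\in(0,1)$, we bound the base of the exponential from both sides but do not determine it.

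## V. Conclusion

We considered RLS with ε-greedy Q-learning on OneMax+ZeroMax, with constant $\alpha,\gamma\in(0,1)$, a zero initial table, uniform tie-breaking and the all-zeros initial individual. The results are as follows.

- For $0<\varepsilon=o(N^{-1/2})$, the expected running time is
$$(1+o(1))\left(2N\ln N+\frac{(1-\varepsilon/2)^{-N}-1}{\varepsilon/2}\right).$$
- The expected running time is polynomial exactly when $\varepsilon=O(\log N/N)$.
- If $\alpha\gamma+\alpha^3\gamma^2>1$ and ε is bounded away from 1, the formula above holds with an additional factor $\exp(\Theta(\varepsilon^2N))$. For these parameters, the range $o(N^{-1/2})$ is therefore best possible.
- For every constant $\varepsilon\in(0,1)$, there is a constant $c'>0$ such that the expected running time is $\Omega\big((\frac1{1-\varepsilon/2}+c')^N\big)$. This holds from every non-optimal initial individual, and it exceeds the running time of the ideal agent by an exponential factor.

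## References

[1] M. Buzdalov and A. Buzdalova, "Analysis of Q-learning with random exploration for selection of auxiliary objectives in random local search," in *Proc. IEEE CEC*, 2015.

[2] J. D. Knowles, R. A. Watson, and D. Corne, "Reducing local optima in single-objective problems by multi-objectivization," in *Proc. EMO*, 2001, pp. 269–283.

[3] M. T. Jensen, "Helper-objectives: Using multi-objective evolutionary algorithms for single-objective optimisation," *Journal of Mathematical Modelling and Algorithms*, vol. 3, no. 4, pp. 323–347, 2004.

[4] A. Buzdalova and M. Buzdalov, "Increasing efficiency of evolutionary algorithms by choosing between auxiliary fitness functions with reinforcement learning," in *Proc. ICMLA*, 2012, pp. 150–155.

[5] M. Buzdalov, A. Buzdalova, and A. Shalyto, "A first step towards the runtime analysis of evolutionary algorithm adjusted with reinforcement learning," in *Proc. ICMLA*, 2013.

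[6] D. Antipov, M. Buzdalov, and B. Doerr, "Runtime analysis of (1+1) evolutionary algorithm controlled with Q-learning using greedy exploration strategy on OneMax+ZeroMax problem," in *Proc. EvoCOP*, 2015.

[7] D. Antipov and A. Buzdalova, "Runtime analysis of random local search on Jump function with reinforcement based selection of auxiliary objectives," in *Proc. IEEE CEC*, 2017.

[8] A. Bendahi, A. Fradin, and M. Lerasle, "Unlearning works better than you think: Local reinforcement-based selection of auxiliary objectives," in *Proc. GECCO*, 2025, arXiv:2504.14418.

[9] I. Petrova and A. Buzdalova, "Reinforcement learning based dynamic selection of auxiliary objectives with preserving of the best found solution," arXiv:1704.07187, 2017.

[10] P. S. Oliveto, Z. Wang, P. Wu, and M. Xu, "On the runtime analysis of reinforcement learning hyper-heuristics," arXiv:2607.22036, 2026.

[11] T. Jansen and I. Wegener, "A comparison of simulated annealing with a simple evolutionary algorithm on pseudo-Boolean functions of unitation," *Theoretical Computer Science*, vol. 386, pp. 73–93, 2007.

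[12] B. Doerr, T. El Ghazi El Houssaini, A. Rajabi, and C. Witt, "How well does the Metropolis algorithm cope with local optima?" in *Proc. GECCO*, 2023, arXiv:2304.10848.

[13] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artificial Intelligence*, vol. 127, pp. 57–85, 2001.

[14] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[15] S. Koenig and R. G. Simmons, "Complexity analysis of real-time reinforcement learning," in *Proc. AAAI*, 1993.
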